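\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}

\title{Lower Bounds for Block and First-Order Riemannian Preconditioners\\ in Low Multi-linear Rank Approximation}
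\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian preconditioned coordinate descent (RPCD) computes Tucker approximations with a metric that weights each factor by a Gram matrix of the core $\cC$. We bound how much another metric can reduce the condition number of the Hessian at a nondegenerate local minimizer. Without noise the gain can be arbitrarily large. Suppose, however, that an arbitrary tensor is perturbed by independent Gaussian noise of variance $\sigma^2$, and let $m$ be the sum of the codimensions $n_i-r_i$ with the largest one omitted. Except with probability exponentially small in $m$, no metric that keeps the modes orthogonal gains more than a factor $O(\|\cC\|_F^2/(\sigma^2m))$ at any such minimizer. The same holds for each fixed rule that builds a metric, possibly coupling the modes, from the contractions that RPCD uses at the current point. The implied constant is large, but it depends only on the order and the ranks. For every order $d\ge3$, an example attains the bound up to a constant, and its condition number grows with the dimension under all these metrics. In the linearized iteration, the same factor bounds the advantage of higher-order orthogonal iteration over RPCD.
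\end{abstract}

\section{Introduction}
The Tucker model compresses a tensor $\cX\in\R^{n_1\times\cdots\times n_d}$ by projecting its $i$th mode onto a subspace of dimension $r_i$. If $U_i$ is an orthonormal basis of that subspace, the compressed tensor is the core
\[
 \cC=\cX\times_1U_1^T\times_2\cdots\times_dU_d^T .
\]
The best subspaces minimize $f(U)=-\frac12\|\cC\|_F^2$ over a product of Grassmann manifolds. The speed of a first-order method for this problem depends on the Riemannian metric.

Hamed and Hosseini \cite{HH} proposed the metric
\begin{equation}\label{eq:metric}
 \Lambda[\xi,\eta]=\sum_{i=1}^d\langle\xi_i,\eta_i\lambda_i\rangle,\qquad \lambda_i=C_{(i)}C_{(i)}^T ,
\end{equation}
and called the resulting block method Riemannian preconditioned coordinate descent (RPCD). Let $\cY_i$ be the contraction of $\cX$ with all factors except $U_i$. A unit step of RPCD is one step of orthogonal iteration for $Y_{(i)}Y_{(i)}^T$. Higher-order orthogonal iteration (HOOI) \cite{DDV} solves that eigenvalue problem exactly, yet in the experiments of \cite{HH} the two methods need similar numbers of sweeps.

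The metric \eqref{eq:metric} is a severe simplification of the Hessian. It ignores the interaction between modes, and in each mode it drops a term so as to stay positive definite. We ask how much a better metric could recover. For a metric $G$, let $\kappa_G$ be the condition number of the Hessian relative to $G$ at a nondegenerate local minimizer. Our results are the following.

\begin{itemize}
\item Suppose that $n_i>\prod_{j\ne i}r_j$ for all $i$. Replacing the $\lambda_i$ by any other positive definite matrices leaves $\kappa_G\ge\kappa_\Lambda/d$ (Proposition~\ref{prop:right}). The factor $d$ is sharp for $d\ge3$. For general \emph{product metrics}, in which different modes are orthogonal, the gain $\kappa_\Lambda/\kappa_G$ is unbounded (Proposition~\ref{prop:example}).

\item Our main result is that noise limits the gain (Theorem~\ref{thm:main}). Let $\cX=\cX_0+\sigma\cZ$, where $\cX_0$ is arbitrary and $\cZ$ has independent standard normal entries. At a given minimizer, define the signal-to-noise ratio
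\begin{equation}\label{eq:rho}
 \rho=\frac{\|\cC\|_F^2}{\sigma^2m},\qquad m=\min_i\sum_{j\ne i}(n_j-r_j).
\end{equation}
For $t\ge1$, with probability at least $1-t^{-m/4}$,
\[
 \kappa_G\ \ge\ \frac{\kappa_\Lambda}{dKt\rho}
\]
at all nondegenerate local minimizers and for all product metrics. Here $K$ is bounded in terms of $d$ and the ranks. The same bound holds for each fixed rule that computes a metric from $U$ and $\cY_1,\dots,\cY_d$. Such a rule may couple the modes and may know $\cX_0$.

\item With the same probability, in the iteration linearized at any such minimizer, HOOI saves at most a factor $16d^3Kt\rho$ over RPCD in the worst-case number of block updates needed to halve the error. This extends to all adaptive choices of block metrics with steps at most the reciprocal of the block Lipschitz constant (Corollary~\ref{cor:sweeps}).

\item The linear dependence on $\rho$ in both bounds is optimal for every $d\ge3$, at ranks $(1,2,2,1,\dots,1)$ and in large dimension $n$ (Theorem~\ref{thm:sharp}). In the same example, $\rho$ stays bounded as $n\to\infty$, while every product metric has condition number $\Omega((n/\log n)^{1/6})$.
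\end{itemize}

By the last item, noise need not make the problem well conditioned. What it does is hide the directions of small curvature. At a minimizer the Hessian $H$ is positive semidefinite, so small curvature along $z$ forces the whole vector $Hz$ to be small. If $z$ was chosen by looking only at $U$ and the $\cY_i$, then $Hz$ contains $m$ Gaussian variables that played no part in that choice. The difficulty is that the minimizer itself depends on those variables. We deal with this by comparing the expected number of exceptional minimizers with the expected number of all critical points.

All our results are local. The constant $K$ is of order $d^2(90d)^{4r}$ for equal ranks $r$ and large dimensions. The main theorem therefore identifies the dependence on dimension and noise, and is not meant as a numerical estimate.

\subsection{Related work}
The metric \eqref{eq:metric} comes from the Riemannian preconditioning of Mishra and Sepulchre \cite{MS}. Kasai and Mishra \cite{KM} used Gram matrices of the core in a metric for tensor completion. Gao, Peng and Yuan \cite{GPY} design metrics on product manifolds by approximating the diagonal blocks of the Hessian.

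The closest lower bounds that we know are due to van der Sluis \cite{vdS} and Demmel \cite{Dem}. For a positive definite matrix with $d$ diagonal blocks, the exact block diagonal is within a factor $d$ of the best block-diagonal preconditioner. Lemma~\ref{lem:test} and Proposition~\ref{prop:right} are simple adaptations of their argument. That argument does not say how far \eqref{eq:metric} is from the exact block diagonal. The distance is governed by the gap after the $r_i$th singular value of $Y_{(i)}$.

This gap is familiar in the theory of HOOI. Xu \cite{Xu} and Li, Wang and Yang \cite{LWY} assume that it is positive at a limit point in order to prove convergence. The method with a single orthogonal iteration per mode goes back to \cite{KdL} and is analyzed in \cite{HH,HOQRI,LWY}. Work on spiked models, such as \cite{LCC}, treats a low-rank signal in Gaussian noise. Theorem~\ref{thm:main} bounds the gap from below at all nondegenerate local minimizers, with no assumption on $\cX_0$. We know of no earlier bound of this kind.

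The noise model is that of smoothed analysis \cite{ST}. Smoothed estimates such as those of \cite{BCL} bound a condition number itself and depend on the dimension. We bound a ratio of two condition numbers, each of which may diverge with the dimension. Counting critical points by the area formula, also called the Kac--Rice formula, is standard; see \cite{DH,BMMN} for rank-one tensor problems. For the role of curvature in the conditioning of approximation problems, see \cite{BV}.

Section~2 collects notation, the Hessian and three known tools. Section~3 defines the classes of metrics and relates them to coordinate descent. Section~4 proves the lower bounds, Section~5 gives the matching examples, and Section~6 concludes.

\section{Preliminaries and background}
Throughout, $d\ge2$ and $1\le r_i<n_i$. Tensors are written in calligraphic letters, $X_{(i)}$ is the mode-$i$ unfolding of $\cX$, and $(\cX\times_iA)_{(i)}=AX_{(i)}$. Unmarked norms and inner products are Frobenius. The spectral norm $\|\cX\|_{\op}$ is the maximum of $\langle\cX,x_1\otimes\cdots\otimes x_d\rangle$ over unit vectors. Singular values are denoted by $s_1\ge s_2\ge\cdots$ and are padded with zeros.

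\subsection{Definitions}
\begin{definition}[Search space]
Let $\cM=Gr(n_1,r_1)\times\cdots\times Gr(n_d,r_d)$. A point is represented by $U=(U_1,\dots,U_d)$ with $U_i^TU_i=I$. A tangent vector is $\xi=(\xi_1,\dots,\xi_d)$ with $\xi_i\in\R^{n_i\times r_i}$ and $U_i^T\xi_i=0$. We call $\xi_i$ its $i$th \emph{block}. Geodesics and distances always refer to the standard metric $\sum_i\|\xi_i\|^2$.
\end{definition}

\begin{definition}[Contractions]
The tensor $\cY_i$ is obtained from $\cX$ by multiplying mode $j$ by $U_j^T$ for every $j\ne i$. Thus $C_{(i)}=U_i^TY_{(i)}$. The approximation of $\cX$ at $U$ is $\cA=\cC\times_1U_1\cdots\times_dU_d$. We write $\cA(\xi_i)$ for this product with $U_i$ replaced by $\xi_i$, and $\cA(\xi_i,\xi_j)$ when two factors are replaced. Finally,
\[
 \cJ\xi=\sum_{i=1}^d\cY_i\times_i\xi_i^T .
\]
\end{definition}

\begin{definition}[Nondegenerate minimizer]
The point $U$ is critical for $f$ if
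\begin{equation}\label{eq:critical}
 (I-U_iU_i^T)Y_{(i)}Y_{(i)}^TU_i=0,\qquad i=1,\dots,d .
\end{equation}
At such a point the Hessian $H$ is a symmetric bilinear form that does not depend on the metric. The point is \emph{nondegenerate} if $H$ is nonsingular, and is a \emph{nondegenerate minimizer} if $H\succ0$. It need not be a global minimizer. The block-diagonal part of $H$ is denoted by $D$.
\end{definition}

\subsection{The Hessian}
The following formula is known \cite{ES}. We derive it to fix the notation.

\begin{lemma}[Hessian]\label{lem:hessian}
At a critical point,
\begin{equation}\label{eq:hessian}
 H[\xi,\xi]=\Lambda[\xi,\xi]-\|\cJ\xi\|^2-2\sum_{i<j}\langle\cX,\cA(\xi_i,\xi_j)\rangle .
\end{equation}
At a nondegenerate minimizer, all $\lambda_i$ are invertible and $H\preceq dD\preceq d\Lambda$. Moreover, the smallest eigenvalue of $D$ relative to $\Lambda$ is the relative gap
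\begin{equation}\label{eq:gap}
 \delta=\min_i\Big(1-\frac{s_{r_i+1}(Y_{(i)})^2}{s_{r_i}(Y_{(i)})^2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The geodesic with velocity $\xi$ has $\ddot U_i=-U_i\xi_i^T\xi_i$ at time zero. Hence $\dot\cC=\cJ\xi$ and
\[
 \langle\cC,\ddot\cC\rangle=2\sum_{i<j}\langle\cX,\cA(\xi_i,\xi_j)\rangle-\Lambda[\xi,\xi].
\]
Since $\ddot f=-\|\dot\cC\|^2-\langle\cC,\ddot\cC\rangle$, this gives \eqref{eq:hessian}. In particular,
\begin{equation}\label{eq:D}
 D[\xi,\xi]=\Lambda[\xi,\xi]-\sum_i\|Y_{(i)}^T\xi_i\|^2 .
\end{equation}
If $H\succ0$, then $0\prec D\preceq\Lambda$, so the $\lambda_i$ are invertible. The Cauchy--Schwarz inequality for $H$ gives $H\preceq dD$. By \eqref{eq:critical}, the range of $U_i$ and its orthogonal complement are invariant under $Y_{(i)}Y_{(i)}^T$. The eigenvalues of the $i$th block of $D$ relative to $\Lambda$ are $1-b/a$, where $a$ and $b$ run over the eigenvalues of $Y_{(i)}Y_{(i)}^T$ on these two subspaces, respectively. All these numbers are positive, so $U_i$ spans the dominant subspace and \eqref{eq:gap} follows.
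\end{proof}

\subsection{Three known tools}
\emph{The area formula.} Let $\cV$ be a smooth embedded submanifold of a Euclidean space, and let $N_\cA$ be its normal space at $\cA$. For $\cR\in N_\cA$, the point $\cA$ is critical for $\frac12\|\cA+\cR-\cdot\,\|^2$ on $\cV$. Let $p(\cA,\cR)$ be the determinant of the Hessian of this function in an orthonormal basis. The Jacobian of the map $(\cA,\cR)\mapsto\cA+\cR$ is $|p|$; see \cite[\S6]{Morse}. If $\cX$ has density $\varphi$ and $\phi\ge0$ is a Borel function on the normal bundle, the area formula \cite[\S3.2]{Fed} therefore gives
\begin{equation}\label{eq:area}
 \E\sum_{\cA\in\cV:\ \cX-\cA\in N_\cA}\phi(\cA,\cX-\cA)
 =\int_\cV\int_{N_\cA}\phi(\cA,\cR)\,|p(\cA,\cR)|\,\varphi(\cA+\cR)\,d\cR\,d\cA .
\end{equation}

\emph{Milnor's bound} \cite{Mil}. A subset of $\R^\nu$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{\nu-1}$ connected components.

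\emph{Hypercontractivity} \cite[Chapter 5]{Jan}. A polynomial $p$ of degree at most $k$ in Gaussian variables satisfies $\|p\|_{L^4}\le3^{k/2}\|p\|_{L^2}$. Combined with H\"older's inequality $\|p\|_{L^2}\le\|p\|_{L^1}^{1/3}\|p\|_{L^4}^{2/3}$, this gives $\|p\|_{L^2}\le3^k\|p\|_{L^1}$. By the Cauchy--Schwarz inequality, every event $B$ then satisfies
\begin{equation}\label{eq:hyper}
 \E\big[|p|\mathbf 1_B\big]\le3^k\,\PP(B)^{1/2}\,\E|p| .
\end{equation}

\section{Problem statement}
Fix a nondegenerate minimizer. Only the value of a metric at this point matters to us, so a \emph{metric} will mean an inner product $G$ on its tangent space. Write $\|\xi\|_G^2=G[\xi,\xi]$ and
\[
 \mu_G=\min_{\|\xi\|_G=1}H[\xi,\xi],\qquad
 \kappa_G=\frac1{\mu_G}\max_{\|\xi\|_G=1}H[\xi,\xi].
\]
Newton's method corresponds to $G=H$ and has $\kappa_G=1$. We want lower bounds on $\kappa_G$ for the following classes.

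\begin{definition}[Product metric]
A \emph{product metric} is one in which different blocks are orthogonal. It is \emph{right-weighted} if $G[\xi,\eta]=\sum_i\langle\xi_i,\eta_iW_i\rangle$ for positive definite $W_i\in\R^{r_i\times r_i}$. Such metrics may be chosen with full knowledge of $\cX$.
\end{definition}

\begin{definition}[First-order rule]
The \emph{first-order data} at a point of $\cM$ consist of the point and the tensors $\cY_1,\dots,\cY_d$, up to changes of the bases $U_i$. A \emph{first-order rule} is a Borel map from these data to an inner product on the tangent space. In the model $\cX=\cX_0+\sigma\cZ$, the map may depend on $\cX_0$ and $\sigma$, but it is fixed before $\cZ$ is drawn.
\end{definition}

Wherever they are positive definite, the following forms can be produced by first-order rules: the whole two-parameter family from which \eqref{eq:metric} is selected in \cite{HH}, the block diagonal $D$, the coupled form $\Lambda[\xi,\xi]-\|\cJ\xi\|^2$, and the full Riemannian Hessian of the cost function of $\cX_0$. Metrics that couple the modes using the history of the iteration, as quasi-Newton methods do, belong to neither class.

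\subsection{Relation to coordinate descent}
Linearize a Riemannian block gradient step at the minimizer, and absorb the step size into the metric. The error $\xi$ is then updated by
\begin{equation}\label{eq:update}
 \xi_i\leftarrow\xi_i-G_i^{-1}(H\xi)_i .
\end{equation}
A step size at most the reciprocal of the block Lipschitz constant, as in the analysis of \cite{HH}, implies $G_i\succeq H_{ii}$.

\begin{definition}[Halving time]
A \emph{scheme} performs updates \eqref{eq:update}, choosing the mode $i$ and the form $G_i\succeq H_{ii}$ at each step in any way. Its \emph{halving time} $T$ is the least number of updates after which $\|\xi\|_H$ is at most half its initial value, for every starting vector. For a product metric $G\succeq D$, we write $T_G$ for the halving time of the cyclic scheme that always uses $G$.
\end{definition}

RPCD with unit step has $G=\Lambda$. HOOI minimizes exactly over each block and has $G=D$. The variant RPCD+ of \cite{HH}, with $q$ inner steps counted as one update, is also a scheme: in $\Lambda$-orthonormal coordinates it has $G_i^{-1}=\sum_{k<q}(I-H_{ii})^k\preceq H_{ii}^{-1}$. Each of these methods computes one tensor $\cY_i$ per update. The next estimate uses the standard sufficient decrease argument.

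\begin{proposition}[Halving times]\label{prop:time}
Every scheme has $T\ge\delta/(4\mu_\Lambda)$. For every product metric $G\succeq D$,
\[
 \frac1{4\mu_G}\le T_G\le\frac{4d^3}{\mu_G}.
\]
\end{proposition}
\begin{proof}
An update with increment $v$ decreases $\|\xi\|_H^2$ by $2\|v\|_{G_i}^2-\|v\|_H^2\ge\|v\|_{G_i}^2$. Suppose that every $G_i$ used dominates the corresponding block of a product metric $B$. Start at $\xi^0$ with $\|\xi^0\|_B=1$ and $\|\xi^0\|_H^2=\mu_B$. The squared $B$-norms of the increments sum to at most $\mu_B$, so $\|\xi^k-\xi^0\|_B\le\sqrt{k\mu_B}$. If $\|\xi^k\|_H\le\frac12\|\xi^0\|_H$, then $\|\xi^k\|_B\le\frac12$, and hence $k\ge1/(4\mu_B)$. The choices $B=\delta\Lambda$ and $B=G$ give the two lower bounds.

For the upper bound, use $G$-orthonormal coordinates in each block. Let one sweep take $\xi$ to $\xi^+=\xi+v$. Then
\[
 (H\xi^+)_i=(H_{ii}-I)v_i+\sum_{j>i}H_{ij}v_j .
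\]
All the coefficient matrices have spectral norm at most one, because $H\succ0$ and $H_{ii}\preceq I$. Therefore
\[
 \mu_G\|\xi^+\|_H^2\le\|H\xi^+\|^2\le d^2\|v\|^2\le d^2\big(\|\xi\|_H^2-\|\xi^+\|_H^2\big).
\]
Each sweep divides $\|\xi\|_H^2$ by at least $1+\mu_G/d^2$. So $\lceil3d^2/\mu_G\rceil$ sweeps suffice, and this is at most $4d^2/\mu_G$ since $\mu_G\le1$.
\end{proof}

\section{Lower bound analysis}
To improve on $\Lambda$, a metric must give its smallest weight to a direction of small curvature.

\begin{lemma}[Test direction]\label{lem:test}
At a nondegenerate minimizer, let $G$ be any metric, and let $z$ minimize $G[z,z]$ subject to $\|z\|_\Lambda=1$. Then
\[
 \kappa_G\ge\frac{H[z,z]}{d}\,\kappa_\Lambda .
\]
In particular, $\kappa_G\ge\delta\kappa_\Lambda/d$ for every product metric.
\end{lemma}
\begin{proof}
Scale $G$ so that $G[z,z]=1$. Then $G\succeq\Lambda$, so $\mu_G\le\mu_\Lambda$ and $\kappa_G\ge H[z,z]/\mu_\Lambda$. Lemma~\ref{lem:hessian} gives $\kappa_\Lambda\le d/\mu_\Lambda$. For a product metric, $z$ can be chosen in a single block, and then $H[z,z]=D[z,z]\ge\delta$.
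\end{proof}

\begin{proposition}[Right-weighted metrics]\label{prop:right}
Suppose that $n_i>\prod_{j\ne i}r_j$ for all $i$. At every nondegenerate minimizer of every tensor, each right-weighted metric satisfies $\kappa_G\ge\kappa_\Lambda/d$.
\end{proposition}
\begin{proof}
Choose $i$ and $a\in\R^{r_i}$ to minimize $a^TW_ia$ subject to $a^T\lambda_ia=1$. Since $Y_{(i)}$ has fewer than $n_i$ columns, there is a unit vector $v$ with $Y_{(i)}^Tv=0$. By \eqref{eq:critical}, $U_i=Y_{(i)}Y_{(i)}^TU_i\lambda_i^{-1}$, so $U_i^Tv=0$. The tangent vector whose only nonzero block is $z_i=va^T$ is a minimizer as in Lemma~\ref{lem:test}, and $H[z,z]=1$ by \eqref{eq:D}.
\end{proof}

For the rest of this section, $\cX=\cX_0+\sigma\cZ$, where $\cX_0$ is deterministic, $\sigma>0$, and $\cZ$ has independent standard normal entries. Number the modes so that $n_1-r_1$ is the largest codimension, and put
\begin{equation}\label{eq:K}
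 m=\sum_{j\ge2}(n_j-r_j),\qquad
 \nu=\sum_{j\ge2}n_jr_j+\prod_{j=1}^dr_j,\qquad
 K=e\,d^2(90d)^{4\nu/m}.
\end{equation}
This agrees with the definition of $m$ in \eqref{eq:rho}. Since
\[
 \frac\nu m\le\max_jr_j+\frac1m\Big(\sum_{j\ge2}r_j^2+\prod_jr_j\Big),
\]
the number $K$ is bounded in terms of $d$ and the ranks, however unequal the dimensions are.

Call a critical point \emph{regular} if all its $\lambda_i$ are invertible. We first count such points. The bound must not involve $n_1$, so we eliminate the first factor.

\begin{lemma}[Number of critical points]\label{lem:count}
For every $\cX$, the function $f$ has at most $(10d)^\nu$ regular nondegenerate critical points on $\cM$.
\end{lemma}
\begin{proof}
At a regular critical point, $U_1=Y_{(1)}V$ with $V=Y_{(1)}^TU_1\lambda_1^{-1}$. Take the $\nu$ entries of $U_2,\dots,U_d$ and $V$ as unknowns. Then $U_1:=Y_{(1)}V$ is a polynomial of degree at most $d$ in them. Substitute it into $U_i^TU_i=I$ and into \eqref{eq:critical}. The orthonormality equations have degree at most $2d$. The critical equations have degree at most $5d-2$ for $i=1$ and at most $4d-1$ for $i\ge2$. By Milnor's bound, the real solution set has at most $(10d)^\nu$ connected components.

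This set maps continuously into the critical set of $f$, and its image contains every regular critical point. A nondegenerate critical point is isolated in the critical set, so its preimage is a union of components. Distinct points have disjoint preimages.
\end{proof}

Let $\cV$ be the set of tensors of multi-linear rank exactly $(r_1,\dots,r_d)$. We assume that it is nonempty, since otherwise there are no regular critical points. It is a smooth embedded manifold. Its tangent vectors at $\cA$ have the unique form
\begin{equation}\label{eq:tangent}
 \dot\cC\times_1U_1\cdots\times_dU_d+\sum_i\cA(\xi_i),\qquad U_i^T\xi_i=0,
\end{equation}
and the squared norm of this vector is $\|\dot\cC\|^2+\Lambda[\xi,\xi]$; see \cite{KL}.

\begin{lemma}[Jacobian]\label{lem:jac}
The map $U\mapsto\cA$ is a bijection from the regular critical points of $f$ to the points $\cA\in\cV$ with $\cX-\cA\in N_\cA$. At these points,
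\[
 p(\cA,\cX-\cA)=\det(\Lambda^{-1}H).
\]
Almost surely, all regular critical points are nondegenerate.
\end{lemma}
\begin{proof}
Orthogonality of $\cX-\cA$ to the first term of \eqref{eq:tangent} says that the core of $\cA$ is the contraction of $\cX$ with its factors. Orthogonality to the remaining terms is then \eqref{eq:critical}. This proves the bijection.

Move the core linearly with velocity $\dot\cC$ and the factors along the geodesic with velocity $\xi$. The terms containing $\ddot U_i$ are tangent to $\cV$, so the second derivative of $\frac12\|\cX-\cA\|^2$ is
\[
 \|\dot\cC\|^2+\Lambda[\xi,\xi]-2\langle\dot\cC,\cJ\xi\rangle-2\sum_{i<j}\langle\cX,\cA(\xi_i,\xi_j)\rangle
 =\|\dot\cC-\cJ\xi\|^2+H[\xi,\xi].
\]
The map $(\dot\cC,\xi)\mapsto(\dot\cC-\cJ\xi,\xi)$ has determinant one, which gives the formula for $p$. The last assertion is \eqref{eq:area} with $\phi=\mathbf 1_{\{p=0\}}$.
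\end{proof}

We now separate the part of the residual that the first-order data do not see. For $\cA\in\cV$ and $i\ne j$, let $N_{ij}$ be the tensor product of $(\operatorname{range}U_k)^\perp$ in the modes $k\in\{i,j\}$ and $\operatorname{range}U_k$ in the other modes. The spaces $N_{ij}$, $i<j$, are mutually orthogonal, and by \eqref{eq:tangent} they lie in $N_\cA$. Decompose $\cR\in N_\cA$ orthogonally as
\[
 \cR=\cR'+\cR'',\qquad \cR''\in\bigoplus_{i<j}N_{ij}.
\]
The core and the first-order data of $\cX=\cA+\cR$ at $U$ do not depend on $\cR''$. The density of $\cX$ factors as
\begin{equation}\label{eq:factor}
 \varphi(\cA+\cR'+\cR'')=\psi(\cA,\cR')\,\varphi_\cA(\cR''),
\end{equation}
where $\varphi_\cA$ is the Gaussian probability density on $\bigoplus N_{ij}$ with covariance $\sigma^2I$, centered at the projection of $\cX_0$.

\begin{lemma}[Small-ball estimate]\label{lem:ball}
Fix $\cA$, $\cR'$, a tangent vector $z$ with $\|z\|_\Lambda=1$, and $\theta>0$. If $\cR''$ has density $\varphi_\cA$, then the Hessian at $U$ for the tensor $\cA+\cR'+\cR''$ satisfies
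\[
 \PP\big(H\succ0\ \text{and}\ H[z,z]\le\theta/\rho\big)\le(e\,d^2\theta)^{m/2}.
\]
\end{lemma}
\begin{proof}
Choose $i$ with $\langle z_i,z_i\lambda_i\rangle\ge1/d$. For $j\ne i$, let $F_j$ be the $r_j\times r_j$ Gram matrix of the mode-$j$ unfolding of $\cC\times_iz_i$. Then $\tr F_j\ge1/d$, while $\tr\lambda_j=\|\cC\|^2$. Hence there is $b_j\in\R^{r_j}$ with
\[
 b_j^T\lambda_jb_j=1,\qquad b_j^TF_jb_j\ge\frac1{d\|\cC\|^2}.
\]
Let $v$ run over an orthonormal basis of $(\operatorname{range}U_j)^\perp$, and let $\eta^{j,v}$ be the tangent vector whose only nonzero block is the $j$th, equal to $vb_j^T$. As $j\ne i$ and $v$ vary, we obtain at least $m$ vectors, and they are $\Lambda$-orthonormal. Keep $m$ of them.

Polarizing \eqref{eq:hessian} gives
\[
 H[\eta^{j,v},z]=\Lambda[\eta^{j,v},z]-\langle\cJ\eta^{j,v},\cJ z\rangle-\sum_{k\ne j}\langle\cX,\cA(z_k,\eta^{j,v}_j)\rangle .
\]
Condition on the components of $\cR''$ in the spaces $N_{jk}$ with $i\notin\{j,k\}$. Only the term $k=i$ remains random. The tensors $\cA(z_i,\eta_j^{j,v})\in N_{ij}$ are mutually orthogonal and have squared norms $b_j^TF_jb_j$. So the $m$ numbers $H[\eta^{j,v},z]$ are independent Gaussian variables, each with variance at least
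\[
 \frac{\sigma^2}{d\|\cC\|^2}=\frac1{dm\rho}.
\]
Whatever their means, their joint density is at most $(dm\rho/2\pi)^{m/2}$.

On the event in question, $0\prec H\preceq d\Lambda$ by Lemma~\ref{lem:hessian}. Bessel's inequality gives
\[
 \sum_{j,v}H[\eta^{j,v},z]^2\le\|\Lambda^{-1}Hz\|_\Lambda^2\le d\,H[z,z]\le d\theta/\rho .
\]
A ball of squared radius $a$ in $\R^m$ has volume at most $(2\pi ea/m)^{m/2}$. Multiplying this volume, for $a=d\theta/\rho$, by the density bound proves the lemma.
\end{proof}

Lemma~\ref{lem:ball} concerns a point fixed in advance. The next lemma transfers it to the minimizers of the random tensor.

\begin{lemma}[Curvature along predictable directions]\label{lem:predict}
Let $z$ be a Borel function of the first-order data whose value at each regular critical point is a tangent vector with $\|z\|_\Lambda=1$. Let $t\ge1$. With probability at least $1-t^{-m/4}$, every nondegenerate minimizer satisfies
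\[
 H[z,z]>\frac1{Kt\rho}.
\]
\end{lemma}
\begin{proof}
Put $\theta=1/(Kt)$. Let $B$ be the set of pairs $(\cA,\cR)$ for which $H\succ0$ and $H[z,z]\le\theta/\rho$. Fix $\cA$ and $\cR'$. This fixes $z$, $\rho$ and $\Lambda$.

In a $\Lambda$-orthonormal basis adapted to the blocks, the entries of $H$ are affine functions of $\cR''$, and $H_{11}$ is constant by \eqref{eq:D}. At most $\nu$ rows and $\nu$ columns lie outside the first block. Each term in the expansion of the determinant therefore has at most $2\nu$ nonconstant factors. By Lemma~\ref{lem:jac}, $p$ is a polynomial of degree at most $2\nu$ in $\cR''$. Now \eqref{eq:hyper} and Lemma~\ref{lem:ball} give
\[
 \int\mathbf 1_B\,|p|\,\varphi_\cA\,d\cR''\le9^\nu(e\,d^2\theta)^{m/4}\int|p|\,\varphi_\cA\,d\cR'' .
\]
Multiply by $\psi(\cA,\cR')$ and integrate over $\cR'$ and $\cA$. By \eqref{eq:area} and \eqref{eq:factor}, the left side becomes the expected number of nondegenerate minimizers that violate the claim. The integral on the right becomes the expected number of regular nondegenerate critical points, which is at most $(10d)^\nu$ by Lemma~\ref{lem:count}. The probability of a violation is thus at most
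\[
 (90d)^\nu\Big(\frac{e\,d^2}{Kt}\Big)^{m/4}=t^{-m/4}. \qedhere
\]
\end{proof}

\begin{theorem}[Lower bound on the condition number]\label{thm:main}
Let $\cX=\cX_0+\sigma\cZ$, where $\cX_0$ is arbitrary, $\sigma>0$, and $\cZ$ has independent standard normal entries. Let $\rho$, $m$ and $K$ be as in \eqref{eq:rho} and \eqref{eq:K}, and let $t\ge1$.
\begin{enumerate}
\item[(a)] With probability at least $1-t^{-m/4}$, every nondegenerate minimizer has relative gap $\delta\ge1/(Kt\rho)$, and every product metric $G$ at it satisfies
\begin{equation}\label{eq:main}
 \kappa_G\ge\frac{\kappa_\Lambda}{dKt\rho}.
\end{equation}
\item[(b)] Fix a first-order rule. With probability at least $1-t^{-m/4}$, the metric that it produces satisfies \eqref{eq:main} at every nondegenerate minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:D}, the forms $D$ and $\Lambda$ are determined by the first-order data. For (a), let $z$ be a Borel choice of a minimizer of $D[z,z]$ subject to $\|z\|_\Lambda=1$, lying in a single block. At a nondegenerate minimizer, $H[z,z]=\delta$. Lemma~\ref{lem:predict} gives the bound on $\delta$, and Lemma~\ref{lem:test} gives \eqref{eq:main} for all product metrics at once. For (b), let $z$ be a Borel choice of a minimizer of $G[z,z]$ subject to $\|z\|_\Lambda=1$, and apply the same two lemmas.
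\end{proof}

\begin{corollary}[Number of updates]\label{cor:sweeps}
On the event of Theorem~\ref{thm:main}(a), at every nondegenerate minimizer, the halving time $T$ of every scheme satisfies
\[
 T\ge\frac{T_\Lambda}{16\,d^3Kt\rho}.
\]
This includes the linearizations of HOOI and of RPCD+ with any numbers of inner steps.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:time} gives $T\ge\delta/(4\mu_\Lambda)$ and $T_\Lambda\le4d^3/\mu_\Lambda$.
\end{proof}

The ratio $\rho$ can be bounded without knowing the minimizer. Suppose that all dimensions equal $n\ge2\max_ir_i$. Then $\|\cZ\|_{\op}=O(\sqrt n)$ with probability at least $1-e^{-n}$ \cite{TS}. Since $\|\cC\|^2\le r_1\cdots r_d\|\cX\|_{\op}^2$, all minimizers then satisfy
\[
 \rho=O\Big(1+\frac{\|\cX_0\|_{\op}^2}{\sigma^2n}\Big),
\]
with a constant that depends only on $d$ and the ranks. So if the noise is at least a fixed fraction of the signal in spectral norm, the metric \eqref{eq:metric} is within a dimension-independent factor of the best product metric.

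\section{Examples}
In this section $d\ge3$, all dimensions equal $n$, and $e_1,e_2,\dots$ are the coordinate vectors. Both examples use the tensor
\[
 \cS_\beta=\Big[e_1\otimes(e_1\otimes e_1+e_2\otimes e_2)+\beta\,e_2\otimes(e_2\otimes e_1-e_1\otimes e_2)\Big]\otimes e_1^{\otimes(d-3)} .
\]
Put $E_j=[e_1,e_2]$ for $j=2,3$, and $E_j=e_1$ for the other modes.

\subsection{Tensors without noise}
The first example shows that the constant in Proposition~\ref{prop:right} is sharp, and that no such constant exists for general product metrics.

\begin{proposition}[Gains without noise]\label{prop:example}
Let $n\ge4$, let the ranks be $(2,3,3,2,\dots,2)$, and let $1<L<d$ and $M>0$. There is a tensor with a nondegenerate minimizer at which $\kappa_\Lambda\ge M\kappa_D$, and at which $\kappa_\Lambda=L\kappa_G$ for some right-weighted metric $G$.
\end{proposition}
\begin{proof}
Write $L=1+(d-1)\gamma$ with $0<\gamma<1$, and take $0<\beta<1$. Let $\mathcal E_{ij}$ be the rank-one tensor with $e_4$ in modes $i,j$ and $e_3$ in the other modes. Set
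\[
 \cX=\cS_\beta+2e_3^{\otimes d}-2\gamma\sum_{i<j}\mathcal E_{ij},\qquad U_i=[e_3,E_i].
\]
The rows of $Y_{(1)}$ are orthogonal, and for $j\ge2$ the range of $Y_{(j)}$ lies in that of $U_j$. So $U$ is critical. We have $\lambda_2=\lambda_3=\operatorname{diag}(4,1,1)$, and $\lambda_i=\operatorname{diag}(4,2)$ otherwise. Since $d\ge3$, formula \eqref{eq:hessian} becomes
\[
 H[\xi,\xi]=\Lambda[\xi,\xi]-2\beta^2\big(\xi_1(2,1)^2+\xi_1(2,2)^2\big)+8\gamma\sum_{i<j}\xi_i(4,1)\,\xi_j(4,1).
\]
The first columns of the blocks decouple from the other columns. On the first columns, the eigenvalues of $H$ relative to $\Lambda$ lie in $\{1,\ 1-\beta^2/2,\ 1-\gamma,\ L\}$ and include $L$. On the other columns they are $1$ and $1-\beta^2$. In particular $H\succ0$.

Obtain $W_i$ from $\lambda_i$ by multiplying its first diagonal entry by $L$. This divides the first group of eigenvalues by $L$ and leaves the second unchanged. For $\beta$ close to one,
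\[
 \kappa_\Lambda=\frac L{1-\beta^2},\qquad \kappa_G=\frac1{1-\beta^2},\qquad \kappa_D=\frac L{1-\gamma}.
\]
Both claims follow by taking $\beta$ sufficiently close to one.
\end{proof}

\subsection{Tensors with noise}
At ranks $(1,2,2,1,\dots,1)$, the tensor $\cS_1$ has a circle of best approximations, along which only the first factor moves. We show that noise of spectral norm about $\varepsilon$ opens a gap of only $O(\varepsilon^2)$. We also show that a nearly flat direction survives when all factors move together.

\begin{theorem}[Sharpness]\label{thm:sharp}
For each $d\ge3$ there are constants $c,\varepsilon_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$, let $\cX=\cS_1+\varepsilon n^{-1/2}\cZ$, and take the ranks $(1,2,2,1,\dots,1)$. With probability tending to one as $n\to\infty$, every global minimizer of $f$ is nondegenerate and satisfies:
\begin{enumerate}
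\item[(a)] $c\,\varepsilon^{-2}\le\rho\le c^{-1}\varepsilon^{-2}$;
\item[(b)] $\kappa_\Lambda\ge c\,\varepsilon^{-2}\kappa_D$ and $T_\Lambda\ge c\,\varepsilon^{-2}T_D$;
\item[(c)] $\kappa_G\ge c\,\varepsilon^2(n/\log n)^{1/6}$ for every product metric $G$.
\end{enumerate}
If a first-order rule is fixed for each $n$, its metric also obeys the bound in (c) with probability tending to one.
\end{theorem}
\begin{proof}
All implied constants depend only on $d$. We take $\varepsilon_0$ small in terms of them, and then $n$ large. Put $\cN=\varepsilon n^{-1/2}\cZ$. With probability tending to one, the following two facts hold, and we assume them from now on:
\begin{itemize}
\item $\|\cN\|_{\op}=O(\varepsilon)$, by \cite{TS};
\item the eight entries $\cN(k_1,k_2,k_3,1,\dots,1)$ with $k_1,k_2,k_3\le2$ have absolute value at most $\varepsilon^2$.
\end{itemize}
Let $f_0$ be the cost function of $\cS_1$. The entries of the core are multilinear forms in the columns of the factors. Along a unit-speed geodesic, all derivatives of these columns have norm at most one. Hence the first three derivatives of $f$ along such a geodesic are $O(1)$, and $f-f_0$ is $O(\varepsilon)$-Lipschitz.

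\emph{Step 1: location of the minimizers.} Put $u_\alpha=e_1\cos\alpha+e_2\sin\alpha$ and
\[
 \cM_\alpha=\{U\in\cM:\ U_1\perp u_{\alpha+\pi/2}\},\qquad U^\alpha=(u_\alpha,E_2,\dots,E_d)\in\cM_\alpha .
\]
The compact sets $\cM_\alpha$ cover $\cM$. On $\cM_\alpha$, the tensor $\cS_1$ has the same core as $u_\alpha\otimes Q_\alpha\otimes e_1^{\otimes(d-3)}$, where $Q_\alpha$ is the planar rotation through $\alpha$, padded with zeros. This last tensor has squared norm $2$. Its $j$th unfolding has the same range as $U_j^\alpha$, and its nonzero singular values are at least one. Contracting mode $j$ alone shows that, for each $j$,
\[
 -2f_0(U)\le2-\|(I-U_jU_j^T)U_j^\alpha\|^2\qquad(U\in\cM_\alpha).
\]
As $f_0(U^\alpha)=-1$, it follows that $\dist(U,U^\alpha)^2=O(f_0(U)-f_0(U^\alpha))$ on $\cM_\alpha$. If $V^\alpha$ minimizes $f$ on $\cM_\alpha$, then $f_0(V^\alpha)-f_0(U^\alpha)\le O(\varepsilon)\dist(V^\alpha,U^\alpha)$. Therefore
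\begin{equation}\label{eq:near}
 \dist(V^\alpha,U^\alpha)=O(\varepsilon)\qquad\text{for all }\alpha .
\end{equation}

Let $U$ be a global minimizer, and fix $\alpha$ with $U\in\cM_\alpha$. By \eqref{eq:near}, we can choose bases with $U_1=u_\alpha+O(\varepsilon)$ and, by principal angles,
\begin{equation}\label{eq:bases}
 U_j=E_j+O(\varepsilon),\qquad E_j^TU_j=I+O(\varepsilon^2)\qquad(j\ge2).
\end{equation}
Then $\lambda_2$ and $\lambda_3$ equal $I+O(\varepsilon)$, and the other $\lambda_i$ equal $2+O(\varepsilon)$. So $U$ is regular, and it is almost surely nondegenerate by Lemma~\ref{lem:jac}. Also $\|\cC\|^2=2+O(\varepsilon)$ and $m/n\to d-1$, which proves (a).

\emph{Step 2: the gap.} Let $S\in\R^{2\times4}$ be the first unfolding of the leading $2\times2\times2$ part of $\cS_1$, so that $SS^T=2I$. Consider the first two rows of $Y_{(1)}\in\R^{n\times4}$. By \eqref{eq:bases}, the signal contributes $S+O(\varepsilon^2)$ to them. In the contribution of the noise, replacing each $U_j$ by $E_j$ causes an error $O(\varepsilon)\|\cN\|_{\op}=O(\varepsilon^2)$ and leaves the eight entries bounded above. The other rows contain only noise and have total norm $O(\varepsilon)$. Hence $Y_{(1)}^TY_{(1)}=S^TS+O(\varepsilon^2)$, and the singular values of $Y_{(1)}$ satisfy
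\[
 s_1^2,\ s_2^2=2+O(\varepsilon^2),\qquad s_3^2=O(\varepsilon^2),\qquad \delta_1:=1-s_2^2/s_1^2=O(\varepsilon^2).
\]

\emph{Step 3: the gain of the block diagonal.} For $j\ge2$, a tangent block satisfies $\|E_j^T\xi_j\|=O(\varepsilon)\|\xi_j\|$. So $\|\cX\times_j\xi_j^T\|_{\op}=O(\varepsilon)\|\xi_j\|$, and \eqref{eq:hessian} gives
\begin{equation}\label{eq:approx}
 H[\xi,\xi]=\Lambda[\xi,\xi]-\|Y_{(1)}^T\xi_1\|^2+O(\varepsilon)\|\xi\|^2 .
\end{equation}
The vector $U_1$ is the first left singular vector of $Y_{(1)}$. Choose a $\Lambda$-orthonormal basis whose first member lies in the first block, along the second left singular vector. In this basis,
\[
 H=\begin{pmatrix}\delta_1&b^T\\ b&H'\end{pmatrix},\qquad
 D=\begin{pmatrix}\delta_1&0\\0&D'\end{pmatrix},\qquad H'\succeq\tfrac12I,\quad D'\preceq I,
\]
where the bound on $H'$ follows from \eqref{eq:approx} and Step 2. Let $\tau=\delta_1-b^T(H')^{-1}b$, so that $0<\tau\le\delta_1$. For $\xi=(x,y)$ put $\tilde y=y+x(H')^{-1}b$. Then
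\[
 H[\xi,\xi]=\tau x^2+\tilde y^TH'\tilde y .
\]
Taking $\tilde y=0$ shows that $\mu_\Lambda\le\tau$. Since $\|(H')^{-1}b\|^2\le2b^T(H')^{-1}b\le2\delta_1$, we also have
\[
 D[\xi,\xi]\le\delta_1x^2+\|y\|^2\le5\delta_1x^2+4\tilde y^TH'\tilde y\le\frac{5\delta_1}\tau H[\xi,\xi].
\]
Thus $\mu_D\ge\mu_\Lambda/(5\delta_1)$. Now $\kappa_\Lambda\ge1/(2\mu_\Lambda)$ and $\kappa_D\le d/\mu_D$. Together with Proposition~\ref{prop:time}, this gives
\[
 \frac{\kappa_\Lambda}{\kappa_D}\ge\frac1{10\,d\,\delta_1},\qquad \frac{T_\Lambda}{T_D}\ge\frac1{80\,d^3\delta_1}.
\]
Part (b) follows from Step 2.

\emph{Step 4: a nearly flat direction.} Let $\Psi(\alpha')$ be the maximum of $\|\cC\|$ over $\cM_{\alpha'}$. Rotating the plane of $e_1,e_2$ through the same angle in modes $1$ and $2$ preserves $\cS_1$ and the law of $\cZ$. So $\E\Psi(\alpha')$ does not depend on $\alpha'$. As a function of $\cZ$, each $\Psi(\alpha')$ is $\varepsilon n^{-1/2}$-Lipschitz. By Gaussian concentration \cite[Theorem 5.6]{BLM}, it deviates from its mean by more than $2\varepsilon\sqrt{\log n/n}$ with probability at most $2n^{-2}$. Apply this at $n$ equally spaced angles. When $\|\cN\|_{\op}=O(\varepsilon)$, the function $\Psi$ is $O(1)$, and it is $O(1)$-Lipschitz in the angle, as one sees by rotating $U_1$. So with probability tending to one,
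\begin{equation}\label{eq:flat}
 f(V^{\alpha'})-f(U)=O(h^3)\quad\text{for all }\alpha',\qquad h=(\log n/n)^{1/6}.
\end{equation}

Take $n$ so large that $h\le\varepsilon$, and let $V=V^{\alpha+h}$. By \eqref{eq:near}, the geodesic from $U$ reaches $V$ at time one for some velocity $\xi$ with $\|\xi\|=O(\varepsilon)$. Put $w=u_{\alpha+\pi/2}$. We have $w^TU_1=0$ and $|w^TV_1|=|u_{\alpha+h}^TV_1|\sin h=(1-O(\varepsilon^2))\sin h$. Up to sign,
\[
 V_1=U_1\cos\|\xi_1\|+\xi_1\frac{\sin\|\xi_1\|}{\|\xi_1\|}.
\]
It follows that $h/2\le|w^T\xi_1|\le2h$.

By Step 2, $Y_{(1)}Y_{(1)}^T=2(u_\alpha u_\alpha^T+ww^T)+O(\varepsilon)$. Moreover $u_\alpha^T\xi_1=O(\varepsilon)\|\xi_1\|$. Hence \eqref{eq:approx} gives the first inequality below, and Taylor's formula with \eqref{eq:flat} gives the second:
\[
 \tfrac12\|\xi\|^2-8h^2\le H[\xi,\xi]\le O(h^3)+O(\|\xi\|^3).
\]
Since $\|\xi\|=O(\varepsilon)$, the last term is at most $\frac14\|\xi\|^2$, and so $\|\xi\|=O(h)$. The second inequality now gives $H[\xi,\xi]=O(h^3)$. As $\|\xi\|\ge h/2$, we conclude that $\mu_\Lambda=O(h)$, and therefore $\kappa_\Lambda\ge1/(2\mu_\Lambda)=\Omega(1/h)$. Part (c) and the statement about first-order rules follow from (a) and Theorem~\ref{thm:main} with $t=2$.
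\end{proof}

\section{Conclusion}
We have bounded how far the metric of RPCD can be improved at a nondegenerate local minimizer. When every dimension exceeds the product of the other ranks, different weight matrices gain at most a factor $d$. Under Gaussian noise, and at fixed order and ranks, product metrics and fixed first-order rules gain at most a constant times the signal-to-noise ratio $\rho$ with high probability. For every $d\ge3$, both bounds are sharp at suitable ranks, the second up to its constant. In the linearized iteration, the largest possible advantage of HOOI over RPCD is likewise of order $\rho$.

Two questions remain open. Our constant $K$ grows exponentially with the ranks because the proof accounts for all critical points. We do not know whether this is necessary, in particular at a global minimizer. It would also be useful to know how the possible gain grows when a rule may use a given number of Hessian-vector products in addition to the first-order data.

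\end{document}
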